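# Limits on the Scope of the Majorant Test for Newton's Method in Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many starting points can pass the majorant test of Alvarez, Bolte and Munier, which contains the Riemannian criteria of Kantorovich and Smale. On a complete manifold of finite volume and dimension $n\ge2$, for every smooth vector field, these points fill at most an explicit fraction $v_n\sim\sqrt{8/(3\pi n)}\,(27/32)^{n/2}$ of the volume. No curvature assumption is needed. The bound holds for sections of vector bundles with a connection, and in that class $v_n$ is optimal for every $n\ge2$. For the Levi-Civita connection we show that the optimal exponential base lies between $4/e^2$ and $\sqrt{27/32}$. We then let the metric vary in a smooth minimization problem. A sublevel component around a nondegenerate local minimizer can be certified by one complete metric if and only if its height is less than one quarter of the depth of the well.

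**Key-words:** Newton's method, majorant function, α-test, Newton flow, choice of the metric

## 1 Introduction

Proximity tests for Newton's method use data at or around the starting point to guarantee that a solution exists and that the iterates converge to it. The subject of this paper is the largest possible size of the set of points which pass such a test on a Riemannian manifold.

Kantorovich's test was carried over to manifolds by Ferreira and Svaiter [5], and Smale's α-test [10] by Dedieu, Priouret and Malajovich [4]. Building on Zabrejko and Nguen [12], Alvarez, Bolte and Munier [1] derived both from one majorant test, which involves neither the curvature nor the injectivity radius. Li and Wang [6] treated sections of vector bundles. Later refinements introduce a second, centered, Lipschitz function [2], or prove convergence from a ball around a point which passes the test [3].

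All these results are sufficient conditions. The usual evidence of their optimality is scalar: the equation $\beta-x+Lx^2/2=0$ has no root when $\beta L>1/2$. This says nothing about another source of improvement, emphasized in [1]: the problem to be solved does not depend on the metric, so the metric may be adapted to it. For the iteration itself the gain is considerable. In a Morse chart, Newton's method reaches a critical point in one step (see Manton [7, §4.1]). One might therefore hope that a good metric lets most points pass the test.

We prove two results which limit this hope. The first concerns volume. In dimension $n\ge2$, for any complete metric of finite volume and any vector field, the test succeeds on at most a fraction $v_n$ of the manifold, where
$$v_2=\tfrac25,\qquad v_3=\tfrac{35}{106},\qquad v_4=\tfrac5{18},$$
and $v_n$ decreases exponentially. These numbers are exact in the setting of sections. For the Levi-Civita connection we prove that the decay is no faster than exponential, but we do not determine its rate.

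The second result concerns the values of a cost function, in the original setting of [1]. For a nondegenerate local minimizer we characterize the points, and also the sublevel components, which some complete metric can certify. Both answers are governed by the constant $1/4$. We know of no earlier upper bound of either kind.

Without curvature bounds, the usual volume comparison for balls is unavailable. We use instead the continuous Newton flow (see Smale [9]), run away from the solution, and show that the test forces it to expand volume. The constant $1/4$ comes from an inequality between two geodesics issuing from the starting point, together with a degree argument and standard constructions of Morse theory [8].

The test is recalled in §2 and the two theorems are stated in §3. They are proved in §4 and §5. In §6 we specialize them to the criteria of Kantorovich and Smale and to the Rayleigh quotient.

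## 2 Notation and the majorant test

Throughout, $M$ is a connected $n$-dimensional manifold without boundary. Metrics, connections, sections and cost functions are $C^\infty$. For a complete metric $g=\langle\cdot,\cdot\rangle$, we write $|\cdot|$, $\|\cdot\|$, $d$, $\operatorname{vol}$ and $\nabla$ for the norm, the operator norm, the distance, the volume and the Levi-Civita connection.

**Sections and their derivatives.** Let $X$ be a section of a vector bundle $E\to M$ of rank $n$ with a connection $D$. Set
$$X'(p)v=D_vX,\qquad (\nabla_uX')V=D_u(X'V)-X'\nabla_uV.$$
If $c$ is a piecewise smooth curve with $c(0)=p_0$, we denote by $A_c(s):T_{p_0}M\to E_{p_0}$ the map $X'(c(s))$ carried back to $p_0$ by the parallel transports of $\nabla$ and $D$. The setting of [1] is the *Levi-Civita case* $E=TM$, $D=\nabla$. Newton's iteration is
$$p_{k+1}=\exp_{p_k}[-X'(p_k)^{-1}X(p_k)].$$

**The test.** Let $\mathcal G_2(p_0,r)$ be the set of curves of length at most $r$ which start at $p_0$ and consist of a minimizing geodesic followed by a geodesic. It contains every geodesic from $p_0$ of length at most $r$.

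**Definition 2.1** *A point $p_0$ is* certified *if $X'(p_0)$ is invertible and there are $R>0$ and a continuous nondecreasing function $\ell:[0,R]\to[0,\infty)$, positive on $(0,R]$, with the following properties.*

*(a) For all $r\le R$, $c\in\mathcal G_2(p_0,r)$ and $a\le b$,*
$$\|X'(p_0)^{-1}[A_c(b)-A_c(a)]\|\le\ell(r)\int_a^b|\dot c|.\tag{1}$$

*(b) With $\beta=|X'(p_0)^{-1}X(p_0)|$, the function*
$$\phi(r)=\beta-r+\int_0^r(r-s)\ell(s)\,ds\tag{2}$$
*has exactly one zero $r^*$ in $[0,R]$, and $\phi(R)\le0$.*

Both $R$ and $\ell$ may depend on $p_0$. In the Levi-Civita case these are the hypotheses of [1, Theorem 3.1]. That theorem states that $X$ then has exactly one singularity $p^*$ within distance $R$ of $p_0$, that $d(p_0,p^*)\le r^*$, and that Newton's sequence converges to $p^*$. We then say that $p_0$ is certified *for $p^*$*.

## 3 The scope of the test

For $n\ge2$, define
$$\kappa_n=\int_1^2y^{n-1}(2-y)^{\frac n2-1}\,dy,\qquad v_n=\Big(1+\frac n2\kappa_n\Big)^{-1}.\tag{3}$$
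The function $y\sqrt{2-y}$ attains its maximum $\sqrt{32/27}$ at $y=4/3$. Laplace's method gives $\kappa_n\sim\sqrt{3\pi/(2n)}\,(32/27)^{n/2}$, hence
$$v_n\sim\sqrt{\frac8{3\pi n}}\,\Big(\frac{27}{32}\Big)^{n/2}.\tag{4}$$

**Theorem 3.1** *Let $n\ge2$.*

*(i) If $(M,g)$ is complete and has finite volume, then for any $E$, $D$ and $X$ the certified points lie in a Borel set of volume at most $v_n\operatorname{vol}M$.*

*(ii) Let $M$ be compact and $v<v_n$. There are a metric $g$, a connection $D$ on $TM$ preserving $g$, and a vector field $X$, such that all points of a compact set of volume greater than $v\operatorname{vol}M$ are certified, each with a constant function $\ell$.*

*(iii) The conclusion of (ii) holds with $D=\nabla$ and $X$ a gradient whenever*
$$v<\max\Big\{2^{-n},\ \big(1+2n(e^2/4)^{n-1}\big)^{-1}\Big\}.$$

**Remark 3.1** The connection in (ii) has torsion. In the Levi-Civita case, (i) and (iii) place the optimal exponential base between $4/e^2\approx0.541$ and $\sqrt{27/32}\approx0.919$. Its exact value is left open.

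Consider now a function $f:M\to\mathbb R$ with a critical point $p^*$, normalized by $f(p^*)=0$. We say that a complete metric *certifies $p_0$ for $p^*$* if this holds for its gradient field $X=\operatorname{grad}f$ and its Levi-Civita connection.

When $p^*$ is a nondegenerate local minimizer and $t>0$, let $W_t$ be the connected component of $\{f\le t\}$ containing $p^*$. The *depth of the well* is
$$\delta=\sup\{t>0\mid W_t\text{ is compact and contains no critical point other than }p^*\}.$$
It belongs to $(0,+\infty]$ and does not depend on a metric.

**Theorem 3.2 (One-quarter theorem)** *Let $n\ge1$ and let $p^*$ be a critical point of $f$ with $f(p^*)=0$.*

*(i) If some complete metric certifies $p_0$ for $p^*$, then $f$ takes the value $4f(p_0)$.*

*Assume moreover that $p^*$ is a nondegenerate local minimizer.*

*(ii) A point $p_0\ne p^*$ is certified for $p^*$ by some complete metric if and only if $f(p_0)>0$ and there is a smooth curve $\sigma:(0,2]\to M$ with*
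$$\lim_{t\to0}\sigma(t)=p^*,\qquad\sigma(1)=p_0,\qquad f(\sigma(t))=t^2f(p_0).$$

*(iii) There is a complete metric which certifies every point of $W_t$ for $p^*$ if and only if $t<\delta/4$.*

**Remark 3.2** These theorems limit the test and not the iteration. In the flat example of §4.4, Newton's method converges in one step from all but an arbitrarily small part of the volume. In the charts of §5.2 it does so from all of $W_t$, for any given $t<\delta$. We make no claim about the weaker conditions of [2] or the additional starting points of [3].

## 4 Proof of Theorem 3.1

We first estimate the Newton flow through a certified point, then integrate these estimates, and finally construct the examples.

### 4.1 Preliminary results

Fix a certified point $p_0$ with $\beta>0$, and put
$$m(s)=-\phi'(s)=1-\int_0^s\ell.$$
Since $\phi$ is convex and $r^*$ is its first zero, $m>0$ on $[0,r^*)$. Moreover $\phi(s)=\int_s^{r^*}m$. The first two lemmas hold for all $n\ge1$.

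**Lemma 4.1** *On $[0,r^*)$ we have*
$$2\ell\phi\le m^2,\qquad \phi/\beta\le m^2.\tag{5}$$

*Proof.* As $\ell$ is nondecreasing,
$$m(s)^2\ge m(s)^2-m(r^*)^2=2\int_s^{r^*}\ell m\ge2\ell(s)\phi(s).$$
Hence $(m^2/\phi)'=m(m^2-2\ell\phi)/\phi^2\ge0$. Since $m^2/\phi$ equals $1/\beta$ at $0$, the second inequality follows. $\square$

Let $\Omega$ be the open set on which $X'$ is invertible. The *Newton field* is the vector field $Z=(X')^{-1}X$ on $\Omega$.

**Lemma 4.2** *(i) If $c\in\mathcal G_2(p_0,r^*)$ has unit speed, the one-sided derivatives of $A_c$ satisfy*
$$\|X'(p_0)^{-1}\dot A_c(s)\|\le\ell(s).\tag{6}$$
*(ii) If $d(p_0,q)\le s<r^*$, then $q\in\Omega$ and*
$$\|\nabla Z(q)-I\|\le\frac{\ell(s)}{m(s)}\,|Z(q)|.\tag{7}$$

*Proof.* (i) Apply (1) to $c|_{[0,b]}\in\mathcal G_2(p_0,b)$, divide by $b-a$ and use the continuity of $\ell$.

(ii) Since $\ell/m$ is nondecreasing, we may take $s=d(p_0,q)$. Let $w\in T_qM$ be a unit vector. Let $c$ follow a minimizing geodesic from $p_0$ to $q$, and then a short geodesic in the direction $w$. Integrating (6) gives
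$$\|A_c(0)^{-1}A_c(s)-I\|\le1-m(s)<1.$$
Thus $A_c(s)$ is invertible and $\|A_c(s)^{-1}A_c(0)\|\le1/m(s)$. The operator $X'(q)^{-1}\nabla_wX'$ is conjugate to $A_c(s)^{-1}\dot A_c(s^+)$ by the parallel transport of $\nabla$, which is an isometry. Its norm is therefore at most $\ell(s)/m(s)$. Finally, differentiating $X'Z=X$ gives
$$\nabla_wZ=w-(X')^{-1}(\nabla_wX')Z,$$
and (7) follows. $\square$

Let $\Phi_t$ be the maximal flow of $Z$ in $\Omega$, and let $J_t$ be its Jacobian with respect to $\operatorname{vol}$. By Liouville's formula, $\frac d{dt}\log J_t(p)=\operatorname{div}Z(\Phi_tp)$. Set
$$\mathcal J(p)=\int J_t(p)\,dt\in(0,+\infty],$$
where the integral is taken over all $t\ge0$ for which $\Phi_tp$ is defined.

**Lemma 4.3** *Let $n\ge2$ and let $p_0$ be any certified point. Then:*

*(i) For all $t\le0$, $\Phi_tp_0$ is defined and $\operatorname{div}Z(\Phi_tp_0)\ge n/2$.*

*(ii) $\mathcal J(p_0)\ge\kappa_n$.*

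*Proof.* If $\beta=0$, then $p_0$ is a fixed point with $\nabla Z(p_0)=I$, and both claims are clear. Assume $\beta>0$, so that $Z$ does not vanish along the trajectory.

(i) For $t\ge0$, let $s(t)$ be the length of the trajectory from $p_0$ to $\Phi_{-t}p_0$. Then $\dot s=|Z|$ and $d(p_0,\Phi_{-t}p_0)\le s(t)$. As long as $s<r^*$, (7) gives
$$\frac d{dt}\log\dot s\le-1+\frac{\ell(s)}{m(s)}\dot s,\qquad\text{that is,}\qquad\frac d{dt}\big(m(s)\dot s\big)\le-m(s)\dot s=\frac d{dt}\phi(s).$$
Both $m(s)\dot s$ and $\phi(s)$ equal $\beta$ at $t=0$, so $m(s)\dot s\le\phi(s)$. This in turn gives $\frac d{dt}\phi(s)\ge-\phi(s)$, hence $\phi(s(t))\ge\beta e^{-t}$.

On a bounded time interval the trajectory therefore stays in a closed ball around $p_0$ of radius less than $r^*$. Such a ball is a compact subset of $\Omega$, so the trajectory exists for all negative times. By (7) and (5), along it we have $\|\nabla Z-I\|\le\ell\phi/m^2\le1/2$, which proves (i).

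(ii) Now let $s(t)$ be the length of the trajectory from $p_0$ to $\Phi_tp_0$. As long as $s<r^*$, (7) says that every unit vector $w$ at $\Phi_tp_0$ satisfies
$$|\langle\nabla_wZ,w\rangle-1|\le-\frac d{dt}\log m(s).$$
For $w=Z/|Z|$, the scalar product equals $\frac d{dt}\log\dot s$. Hence
$$\beta e^tm(s)\le\dot s\le\beta e^t/m(s).\tag{8}$$
The lower bound and the compactness of the balls show that $s$ takes every value in $[0,r^*)$. Integrating the upper bound gives
$$e^t\ge y:=2-\phi(s)/\beta.\tag{9}$$
Compute $\operatorname{div}Z$ in an orthonormal basis whose first vector is $Z/|Z|$. After integration in time we obtain
$$J_t(p_0)\ge\frac{\dot s}\beta\,\big(e^tm(s)\big)^{n-1}.\tag{10}$$
As $s$ goes from $0$ to $r^*$, $y$ goes from $1$ to $2$, with $dy=m\,ds/\beta$. By (5), $m^2\ge2-y$. Since $n\ge2$,
$$\mathcal J(p_0)\ge\frac1\beta\int_0^{r^*}(ym)^{n-1}ds=\int_1^2y^{n-1}m^{n-2}\,dy\ge\kappa_n.\qquad\square$$

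### 4.2 Proof of (i): the upper bound

Let $K$ be the set of points of $\Omega$ which satisfy both conclusions of Lemma 4.3. It contains all certified points. It is a Borel set, because the first conclusion need only be checked at rational times and $\mathcal J$ is lower semicontinuous.

For $p\in K$ and $\tau>0$ we have $J_\tau(\Phi_{-\tau}p)\ge e^{n\tau/2}$. Therefore
$$\mathcal J(\Phi_{-\tau}p)\ge J_\tau(\Phi_{-\tau}p)\,\mathcal J(p)\ge\kappa_n.$$
Thus $\Phi_{-\tau}K\subset K$, and the sets $\Phi_{-\tau}K$ decrease as $\tau$ increases. The shell $S=K\setminus\Phi_{-\tau}K$ satisfies
$$\operatorname{vol}S\ge(1-e^{-n\tau/2})\operatorname{vol}K.$$

Two times at which a trajectory lies in $S$ differ by less than $\tau$, since otherwise the earlier point would belong to $\Phi_{-\tau}K$. Also, the past of a point of $\Phi_{-\tau}K$ does not meet $S$. Each $\Phi_t$ is a diffeomorphism from its domain onto its image, so a change of variables and Fubini's theorem give
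$$\begin{aligned}\kappa_n\operatorname{vol}S\le\int_S\mathcal J(p)\,dp&=\int_\Omega\operatorname{meas}\{t\ge0\mid\Phi_{-t}q\text{ is defined and lies in }S\}\,dq\\&\le\tau\big(\operatorname{vol}(M\setminus K)+\operatorname{vol}S\big).\end{aligned}$$
For $\tau<\kappa_n$ it follows that
$$\operatorname{vol}(M\setminus K)\ge(\kappa_n-\tau)\,\frac{1-e^{-n\tau/2}}\tau\,\operatorname{vol}K.$$
Letting $\tau\to0$ yields $\operatorname{vol}M\ge(1+\frac n2\kappa_n)\operatorname{vol}K$. $\square$

### 4.3 Proof of (ii): optimality

Our examples are built on an open ball of $\mathbb R^n$. In polar coordinates they have the form
$$g=dr^2+h(r)^2g_{S^{n-1}},\qquad X=\psi(r)N,\qquad N=\partial_r,$$
with $h(r)=r$ and $\psi$ linear near $0$. If $u^\perp$ denotes the component of $u$ orthogonal to $N$, then $\nabla_uN=(h'/h)u^\perp$.

Any smaller closed ball $Q=\{r\le r_1\}$ can be transplanted into a given compact manifold $M$. To do so, identify the open ball with a chart of $M$ and extend the data from a neighborhood of $Q$ by cut-off functions. Then multiply the metric by a function with values in $(0,1]$ which equals $1$ near $Q$ and is very small outside a thin neighborhood of $Q$. This makes $\operatorname{vol}(M\setminus Q)$ as small as we wish. A curve of length at most $r_1-r_0$ starting in $\{r\le r_0\}$ stays in $Q$. It therefore suffices to verify the test and compare volumes within $Q$.

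**The construction.** Let $0<\varepsilon<1/2$. Choose a smooth function $\zeta:[0,1]\to[0,1]$ which vanishes near both endpoints, equals $1$ on $[\varepsilon/4,1-\varepsilon]$, and has integral $1-\varepsilon$. Define $\psi$ on $[0,2]$ by $\psi(0)=0$ and
$$\psi'(r)=\varepsilon+\int_0^r\zeta\quad(r\le1),\qquad\psi'(r)=\psi'(2-r)\quad(r\ge1).$$
Then $|\psi''|\le1$, $\varepsilon\le\psi'\le1$, and $\psi'=1$ near $r=1$. On $[0,1]$ we have $r\le\psi'(r)\le r+\varepsilon$. Set
$$h=\psi/\psi'\ \text{ on }[0,1],\qquad h=\psi\psi'\ \text{ on }[1,2],\qquad\theta=|\psi''|/\psi'.$$
These functions are smooth, $\theta$ vanishes near $0$, and $h'/h+\theta=\psi'/\psi$.

We use the semi-symmetric connection (see [11])
$$D_uV=\nabla_uV+\theta(r)\big(\langle V,N\rangle u-\langle u,V\rangle N\big).$$
The added term is skew-symmetric in $V$, so $D$ preserves $g$. On $M$ we use the same formula, with the extended metric and with $\theta$ cut off outside a neighborhood of $Q=\{r\le2-\varepsilon\}$.

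We have $D_NX=\psi'N$, and $D_uX=\psi(h'/h+\theta)u=\psi'u$ for $u\perp N$. Hence $X'=\psi'I$, and
$$(\nabla_uX')v=\psi''\langle u,N\rangle v+|\psi''|\big(\langle v,N\rangle u^\perp-\langle u^\perp,v\rangle N\big).$$
This is the sum of a scalar operator of norm at most $|\langle u,N\rangle|$ and a skew-symmetric operator of norm at most $|u^\perp|$. The two images of $v$ are orthogonal, so $\|\nabla_uX'\|\le|u|$.

**The certified points.** Let $p_0$ have radius $r\le1-\varepsilon$. Both parallel transports are isometries, so (1) holds with $\ell\equiv L=1/\psi'(r)$ and $R=1/L\le1$. Here $\beta=\psi(r)/\psi'(r)$, and
$$\psi'(r)^2-2\psi(r)=\varepsilon^2-2\int_0^r\psi'(1-\zeta)\ge\varepsilon^2-2\cdot\frac{5\varepsilon}4\cdot\frac\varepsilon4>0.$$
Thus $2\beta L<1$. The function $\phi$ decreases on $[0,R]$ and $\phi(R)=\beta-1/(2L)<0$, so $p_0$ is certified.

**The volumes.** As $\varepsilon\to0$, $h$ converges boundedly to $r/2$ on $[0,1]$. On $[1,2]$ it converges boundedly to $\frac12y\sqrt{2-y}$, where $y=2-(2-r)^2$. Up to the common factor $\operatorname{vol}S^{n-1}$, the volumes of $\{r\le1-\varepsilon\}$ and of the rest of $Q$ tend respectively to
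$$\int_0^1\Big(\frac r2\Big)^{n-1}dr=\frac{2^{1-n}}n\qquad\text{and}\qquad\int_1^2\Big(\frac{y\sqrt{2-y}}2\Big)^{n-1}\frac{dy}{2\sqrt{2-y}}=2^{-n}\kappa_n.$$
The relative volume of $\{r\le1-\varepsilon\}$ in $Q$ therefore tends to $v_n$. $\square$

### 4.4 Proof of (iii): the Levi-Civita case

The field $\psi(r)N$ is a gradient, and we transplant it by cutting off its potential.

First take $h=\psi=r$ and $Q=\{r\le2\}$. Then $X'=I$, and every point with $r<1$ is certified with $R=1$ and any sufficiently small constant $\ell$. This gives the bound $2^{-n}$.

Next let $k$ be smooth on $[0,2]$, with $k=0$ on $[0,1/2]$ and $0\le k'\le1$. Put $Q=\{r\le3/2\}$. Define $\psi=h=r$ on $[0,1/2]$, and continue them by
$$\psi'=1+k,\qquad h'/h=(1-k)/\psi.$$
Then $X'=(1-k)I+2k\,N\otimes N$, and
$$\nabla_uX'=k'\langle u,N\rangle(2N\otimes N-I)+\frac{2k(1-k)}\psi\,(u^\perp\otimes N+N\otimes u^\perp).$$
On $Q$ we have $0\le k\le1$, and $\psi\ge1/2$ wherever $k\ne0$. Hence $0\le2k(1-k)/\psi\le1$. The two terms are symmetric and anticommute, so
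$$\|\nabla_uX'\|^2\le\langle u,N\rangle^2+|u^\perp|^2=|u|^2.$$
A point with $r\le1/2$ has $X'=I$ and $\beta\le1/2$. It is therefore certified with $\ell\equiv1$ and $R=1$.

The function $h$ is nondecreasing on $[0,3/2]$. As $k$ tends uniformly to $\max\{r-1/2,0\}$,
$$h(3/2)\longrightarrow\frac12\exp\int_0^1\frac{2(1-s)}{(1+s)^2}\,ds=\frac{e^2}8.$$
In the limit, the ratio of the volume of $\{1/2<r\le3/2\}$ to that of $\{r\le1/2\}$ is at most $n2^n(e^2/8)^{n-1}=2n(e^2/4)^{n-1}$. $\square$

## 5 Proof of Theorem 3.2

### 5.1 An inequality between two geodesics

**Lemma 5.1** *Suppose that a complete metric certifies $p_0$ for $p^*$, and that $f(p_0)>f(p^*)=0$. Then there is $w\in T_{p_0}M$ such that $F(t)=f(\exp_{p_0}[tw])$ satisfies $F'>0$ on $[0,1]$ and $F(1)\ge4f(p_0)$. If $X'(p_0)$ is positive definite, $w$ can be taken to be a positive multiple of $Z(p_0)$.*

*Proof.* The Hessian $A=X'(p_0)$ is symmetric and invertible. Let $H=(A^2)^{1/2}$ and $\Sigma=H^{-1}A$. We use a second scalar product on $T_{p_0}M$,
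$$(u,v)=\langle Hu,v\rangle,\qquad[u]=(u,u)^{1/2}.$$
Write $u=u_++u_-$ with $\Sigma u_\pm=\pm u_\pm$. This decomposition is orthogonal for both scalar products. Put
$$x=H^{-1}X(p_0),\qquad\nu=\beta/r^*=\int_0^1m(tr^*)\,dt.$$
Then $|x|=\beta$ and $df(p_0)u=(x,u)$.

For $|u|\le r^*$, let $c(t)=\exp_{p_0}[tu]$ and $B(t)=H^{-1}A_c(t)$, $t\in[0,1]$. We have $B(0)=\Sigma$ and $(f\circ c)''=(Bu,u)$. By (6), the norm of $\dot B=\Sigma A^{-1}\dot A_c$ is at most $k(t):=|u|\,\ell(t|u|)$, and so is its spectral radius. Since $\dot B$ is self-adjoint for $(\cdot,\cdot)$, it follows that
$$|(\dot B(t)a,b)|\le k(t)\,[a]\,[b]\qquad\text{for all }a,b\in T_{p_0}M.\tag{11}$$
Moreover
$$\int_0^1k=1-m(|u|)\le1,\qquad1-\int_0^1(1-t)k(t)\,dt=\int_0^1m(t|u|)\,dt\ge\nu.\tag{12}$$

*The geodesic towards $p^*$.* Choose $u$ with $c(1)=p^*$ and $|u|\le r^*$. Since $X(p^*)=0$ and $f(p^*)=0$, integration by parts gives
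$$-x=\int_0^1Bu\,dt=\Sigma u+\int_0^1(1-t)\dot Bu\,dt,$$
$$2f(p_0)=\int_0^12t\,(Bu,u)\,dt=(\Sigma u,u)+\int_0^1(1-t^2)(\dot Bu,u)\,dt.$$
With $z_t=(1-t)u_+-(1+t)u_-$, these identities combine into
$$-2(x,u_+)-2f(p_0)=[u]^2+\int_0^1(1-t)(\dot Bu,z_t)\,dt.$$
Because $(1-t)(1+t+t^2/2)\le1$, we have
$$(1-t)[u][z_t]\le\frac{1-t}2\big([u]^2+[z_t]^2\big)\le(1-t)[u_+]^2+[u_-]^2.$$
Using (11) and (12), we obtain $-2(x,u_+)-2f(p_0)\ge\nu[u_+]^2$. Consequently
$$2f(p_0)\le-2(x_+,u_+)-\nu[u_+]^2\le[x_+]^2/\nu.\tag{13}$$
In particular $x_+\ne0$.

*The ascending geodesic.* Let $w=x_+/\nu$. Then $|w|\le\beta/\nu=r^*$, so (11) applies along $\exp_{p_0}[tw]$. Since $\Sigma w=w$,
$$F'(0)=\nu[w]^2>0,\qquad F''(t)\ge m(t|w|)[w]^2\ge m(tr^*)[w]^2\ge0.$$
Thus $F'>0$ on $[0,1]$. The functions $1-t$ and $m(tr^*)$ are both nonincreasing, so Chebyshev's integral inequality gives $\int_0^1(1-t)m(tr^*)\,dt\ge\nu/2$. By Taylor's formula and (13),
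$$F(1)-F(0)\ge\frac32\,\nu[w]^2=\frac{3[x_+]^2}{2\nu}\ge3f(p_0).$$
Finally, if $A$ is positive definite then $x_+=x=Z(p_0)$. $\square$

This proves Theorem 3.2(i) when $f(p_0)>0$. If $f(p_0)<0$, replace $f$ by $-f$, which does not affect the test. The case $f(p_0)=0$ is trivial.

### 5.2 Auxiliary results

From now on $p^*$ is a nondegenerate local minimizer.

**Lemma 5.2** *If a complete metric certifies $p_0\ne p^*$ for $p^*$, then $X'$ is positive definite along any minimizing geodesic $c:[0,1]\to M$ from $p_0$ to $p^*$. In particular $(f\circ c)'<0$ on $[0,1)$.*

*Proof.* The symmetric operator $A_c(t)$ is invertible for $t<1$ by Lemma 4.2, and positive definite for $t=1$. By continuity it is positive definite throughout. Thus $(f\circ c)''>0$, while $(f\circ c)'(1)=0$. $\square$

**Lemma 5.3** *Let $\Psi$ be a diffeomorphism from an open set $U\subset\mathbb R^n$ onto an open subset of $M$, such that $\Psi(0)=p^*$ and $f\circ\Psi$ is a positive definite quadratic form. Fix any Euclidean norm $|\cdot|_0$ and a compact set $Q\subset U$. There is a complete metric which certifies $\Psi(x)$ for $p^*$ whenever $Q$ contains a closed $|\cdot|_0$-ball of center $x$ and radius $R>|x|_0$.*

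*Proof.* Glue the flat metric carried by $\Psi$ to any complete metric, using a compactly supported cut-off function equal to $1$ near $\Psi(Q)$. The result is complete. Curves of length at most $R$ from $\Psi(x)$ stay in $\Psi(Q)$, where $X'$ is parallel. Hence (1) holds with any constant $\ell>0$, and $\beta=|x|_0$. If this constant is small, $\phi$ decreases on $[0,R]$ and $\phi(R)<0$. The singularity in the ball is $p^*$. $\square$

Such charts are obtained by extending a Morse chart along a flow. Let $\chi$ be a local parametrization with $\chi(0)=p^*$ and $f(\chi(x))=a|x|^2$, where $a>0$. Call a vector field $V$ on the open set $\{df\ne0\}\cup\{p^*\}$ *adapted* if $df(V)=2f$ and if, near $p^*$, it equals $\sum x_i\partial_i$ in this chart. Adapted fields exist, by a partition of unity.

If $\Phi^V$ is the flow of an adapted field and $T>0$, then
$$\Psi(x)=\Phi^V_T\big(\chi(e^{-T}x)\big)\tag{14}$$
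is a diffeomorphism from its open domain onto its image, and $f(\Psi(x))=a|x|^2$.

Take $a=1$ and $0<t<\delta$. A minimizer of $f$ on the compact set $W_t$ is an interior point, hence a critical point, hence equal to $p^*$. So the backward trajectories of $V$ in $W_t$ converge uniformly to $p^*$, and the nonconstant forward trajectories stay in $W_t$ until they reach the level $t$. For large $T$, (14) therefore maps the ball $\{|x|^2\le t\}$ onto $W_t$.

### 5.3 Proof of (ii): a single starting point

Suppose that $p_0$ is certified for $p^*$. By Lemma 5.2, $f(p_0)>0$. Follow the geodesic of that lemma from $p^*$ to $p_0$, then the geodesic of Lemma 5.1 up to the level $4f(p_0)$. Away from $p^*$ the derivative of $f$ along this curve is positive, so we may parametrize it by $t=\sqrt{f/f(p_0)}$. In coordinates $(t,z)$ near $p_0$ the curve is a graph $z=z(t)$, possibly with a corner at $t=1$. Replacing it locally by a smooth graph through $p_0$ gives $\sigma$.

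Conversely, let $\sigma$ be given and take $a=f(p_0)$. For small $t$ we have $\sigma(t)=\chi(t\omega(t))$ with $|\omega(t)|=1$. Replace $\omega$ by $\omega\circ\rho$, where $\rho$ is smooth, positive and nondecreasing, is constant near $0$, and equals the identity beyond a small value of $t$. After a rotation of the chart, we may then assume that $\sigma(t)=\chi(te_1)$ near $0$.

There is an adapted field such that $V(\sigma(t))=t\dot\sigma(t)$ for $0<t\le2$. Indeed, all the requirements are affine in $V$, so it suffices to meet them locally.

- Near $p^*$, use $\sum x_i\partial_i$.
- Near another point of the arc, use coordinates $(t,z)$ as above. The arc meets each level at most once, so it is a graph there, and we take $V=t\,(1,\dot z(t))$.
- Off the closed arc, use $2f\operatorname{grad}f/|\operatorname{grad}f|^2$ for any metric.

For large $T$, the domain of (14) now contains the segment $[0,2]e_1$, and $\Psi(te_1)=\sigma(t)$. Consider the norm
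$$|x|_0^2=x_1^2+\eta^{-2}(x_2^2+\dots+x_n^2).$$
As $\eta\to0$, the closed $|\cdot|_0$-ball of center $e_1$ and radius $1+\eta$ shrinks to this segment. For small $\eta$ it is contained in the domain of $\Psi$, and Lemma 5.3 applies to $p_0=\Psi(e_1)$. $\square$

### 5.4 Proof of (iii): a whole sublevel component

Suppose that $4t<\delta$. Choose $t'\in(4t,\delta)$ and a chart (14), with $a=1$, mapping $Q=\{|x|^2\le t'\}$ onto $W_{t'}$. It maps $\{|x|^2\le t\}$ onto $W_t$. For such $x$, the set $Q$ contains the ball of center $x$ and radius $\sqrt{t'}-|x|>|x|$. Lemma 5.3 gives the required metric.

Suppose now that $\delta\le4t$ and that a complete metric certifies all of $W_t$ for $p^*$. We show that the well is deeper than $\delta$, which is a contradiction.

Let $p\in W_{\delta/4}\setminus\{p^*\}$. By Lemmas 5.1 and 5.2, the function $\theta\mapsto f(\exp_p[\theta Z(p)])$ has positive derivative up to and including the first time $\theta(p)$ at which it equals $4f(p)$. By the implicit function theorem, the map
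$$G(p)=\exp_p[\theta(p)Z(p)]$$
is continuous. Its values are regular points of $f$.

Put $S_s=W_s\cap\{f=s\}$. For $0<s<\delta/4$, the geodesics defining $G$ on $S_s$ lie in $W_{4s}\setminus\{p^*\}$ and end on $S_{4s}$. In a chart (14), $W_{4s}\setminus\{p^*\}$ is a punctured ball, and $S_s$ and $S_{4s}$ are concentric spheres. The map $G|_{S_s}$ is homotopic there to the inclusion, so it is not homotopic to a constant. Hence $G(S_s)=S_{4s}$. It follows that
$$U:=\bigcup_{s<\delta}W_s\ \subset\ W_{\delta/2}\cup G\big(W_{\delta/4}\cap\{f\ge\delta/8\}\big).$$
The right-hand side is compact and contains no critical point other than $p^*$. The same is therefore true of $\overline U$.

The set $U$ is the component of $\{f<\delta\}$ containing $p^*$, so its boundary consists of regular points of the level $\delta$. Around such a point take a coordinate cube in which $f$ is a coordinate. The part of the cube where $f<\delta$ is connected and meets $U$, hence lies in $U$. Thus $\overline U$ is open in $\{f\le\delta\}$.

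Consequently $\overline U$ has a compact neighborhood $O$ which contains no critical point other than $p^*$ and satisfies $f>\delta$ on $\partial O$. For $t'>\delta$ close to $\delta$, the connected set $W_{t'}$ misses $\partial O$ and so lies in $O$. This contradicts the definition of $\delta$. $\square$

## 6 Special cases

In §6.1 and §6.2, $(M,g)$ is complete, has finite volume and has dimension $n\ge2$. We work in the Levi-Civita case.

### 6.1 Kantorovich's criterion

**Corollary 6.1** *Let $0<\lambda<1/2$. The points certified with a constant function $\ell\equiv L$ such that $\beta L\le\lambda$ lie in a Borel set of volume at most $(2\sqrt{1-2\lambda})^{-n}\operatorname{vol}M$.*

*Proof.* Let $p_0$ be such a point with $\beta>0$. By (9), $\Phi_tp_0$ is defined and $s(t)<r^*$ for $0\le t<\log2$. Here $m(r^*)=\sqrt{1-2\beta L}$, so (8) and (10) give
$$J_t(p_0)\ge\big(e^t\sqrt{1-2\lambda}\big)^n,\qquad0\le t<\log2.$$
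This also holds when $\beta=0$. The points satisfying these inequalities form a Borel set, which $\Phi_t$ maps injectively into $M$. Compare volumes and let $t\to\log2$. $\square$

The flat example of §4.4 works for every $\lambda>0$. Hence, in the Levi-Civita case, the best possible fraction tends to exactly $2^{-n}$ as $\lambda\to0$.

### 6.2 Smale's α-test

Let $g$ and $X$ be analytic. For $p\in\Omega$, set
$$\gamma(p)=\sup_{k\ge2}\Big\|\frac1{k!}X'(p)^{-1}X^{(k)}(p)\Big\|^{\frac1{k-1}},\qquad\alpha(p)=|Z(p)|\,\gamma(p),$$
where $X^{(k)}$ is the full $k$-th covariant derivative, with its multilinear norm.

By [1, Lemma 5.3], condition (1) holds with $\ell(r)=2\gamma/(1-\gamma r)^3$ and $R=(1-1/\sqrt2)/\gamma$, where $\gamma=\gamma(p)$. If $\gamma(p)=0$, we take for $\gamma$ a small positive number. The corresponding $\phi$ decreases on $[0,R]$, and $\phi(R)=\beta-(3-2\sqrt2)/\gamma$. So every point with $\alpha\le3-2\sqrt2$ is certified, and Theorem 3.1(i) gives the following.

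**Corollary 6.2** *For every analytic vector field,*
$$\operatorname{vol}\{p\in\Omega\mid\alpha(p)\le3-2\sqrt2\}\le v_n\operatorname{vol}M.$$
*If starting points are drawn independently from the normalized volume, the expected number of draws needed to pass the α-test is at least $1/v_n$.*

### 6.3 The Rayleigh quotient

Let $C$ be a real symmetric matrix with eigenvalues $\lambda_0<\lambda_1\le\dots\le\lambda_n$. On real projective space consider
$$f(x)=\frac{x^TCx}{x^Tx}-\lambda_0,$$
whose minimizer $p^*$ is the first eigenline. The depth of the well is $\lambda_1-\lambda_0$. By Theorem 3.2(iii), some metric certifies all of $W_t$ for $p^*$ exactly when $t<(\lambda_1-\lambda_0)/4$.

Now let $x$ have nonzero components in the eigenspaces of $\lambda_0$ and $\lambda_n$. The curve $s\mapsto e^{sC}x$ tends to $p^*$ as $s\to-\infty$. Along it, $f$ has positive derivative and takes every value in $(0,\lambda_n-\lambda_0)$. By Theorem 3.2(ii), some metric certifies $x$ for $p^*$ exactly when $f(x)<(\lambda_n-\lambda_0)/4$.
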